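# A short proof that quadratic programming is in NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis [1990] showed that the decision version of quadratic programming, with rational data and no assumption of convexity or boundedness, belongs to **NP** and is therefore **NP**-complete. We give a shorter proof that uses only linear algebra. Among the feasible points that meet the bound on the objective, take one with the most active constraints. This reduces the problem to one with equality constraints, which is settled by completing the square. The argument never asks whether the minimum is attained, and it yields the Frank–Wolfe theorem as a corollary.

## 1 The problem and its NP-hardness

A quadratic program consists of an objective function and a feasible region,

$$f(x)=x^THx+c^Tx,\qquad \Pi=\{x\in\mathbb R^n: Ax\ge b\},$$

where $H$ is symmetric and $A$ has $m$ rows. Given a number $K$, call $x$ a *witness* if $x\in\Pi$ and $f(x)\le K$. The language QPL consists of the tuples $(H,c,A,b,K)$, with rational entries written in binary, that have a real witness. A constraint is *active* at $x$ if it holds there with equality.

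Sahni [1974] established that QPL is **NP**-hard. Vavasis [1990] placed it in **NP** by showing that every yes-instance has a rational witness of polynomial length. His proof has two parts. When the minimum exists, he selects a global minimizer by two tie-breaking rules and shows that it solves a nonsingular linear system. When it does not, he minimizes over a sequence of growing boxes, passes to a subsequence with a fixed pattern of active constraints and zero coordinates, and repeats the first analysis with the box size as a parameter.

The first part has a familiar shortcut. For a fixed active set, the Karush–Kuhn–Tucker conditions are linear and $f$ is constant on their solutions; see Fearnley et al. [2023, Appendix A] and Lee, Li and Pham [2026, Claim 3.1] for recent uses of these facts. The shortcut starts from a minimizer, so it leaves the harder second part in place. Del Pia, Dey and Molinaro [2017] treat unbounded regions differently, in a proof that also allows integer variables. They quote Vavasis's first part, subdivide the recession cone recursively, and bound the norms of solutions.

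The proof below needs neither part. It uses no minimizer over $\Pi$, compactness, sequences, multipliers or decomposition of cones. The idea is to maximize the number of active constraints over *all witnesses*. This is possible in every yes-instance. From the resulting point, no inequality can block a descent that keeps the active constraints active.

The ingredients have earlier sources. Vavasis makes the same maximal choice among global minimizers. For linear inequalities it is the classical argument about minimal faces (Schrijver [1986, Chapter 8]), and a version for connected components is standard in real algebraic geometry (Basu, Pollack and Roy [2006, Chapter 13]). Descending until a constraint blocks the way is the basic step of active-set methods. Both earlier proofs take a long step along a ray, and Del Pia, Dey and Molinaro start that ray at a separately chosen feasible point, as we do. Plutenko [2026] treats attainment of the minimum algebraically, over ordered fields, using diagonal forms and decompositions into orthants and facets. Our contribution is the observation that one maximal choice and one completion of the square suffice for membership in **NP**.

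For completeness we first prove hardness, with the objective used in Vavasis's reduction. It is **NP**-complete to decide whether some subcollection of given integers $s_1,\dots,s_n$ has a given sum $\sigma$ (Karp [1972]). Take

$$f(x)=\sum_i x_i(1-x_i),\qquad \Pi=\Big\{x\in[0,1]^n:\ \sum_i s_ix_i=\sigma\Big\},\qquad K=0,$$

writing the equation as two inequalities. On $[0,1]^n$ the function $f$ is nonnegative and vanishes exactly at the 0–1 vectors. The witnesses are thus the incidence vectors of the subcollections with sum $\sigma$.

## 2 NP membership when the constraints are equations

Call a rational number, vector or matrix *short* if its binary length is bounded by a polynomial in the length of $(H,c,A,b)$. The polynomial must not depend on the instance. Note that $K$ plays no part in this definition.

We quote one fact about lengths: the inverse of a nonsingular rational matrix has length polynomial in that of the matrix (Edmonds [1967], or Cramer's rule). Hence a fixed number of matrix sums, products and inversions preserves shortness. In particular, suppose a linear system of equations is solvable and has short coefficients. Inverting a largest nonsingular submatrix expresses some of the variables as affine functions, with short coefficients, of the remaining free variables. Setting the free variables to zero gives a short solution.

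Let $Y=\{x: Mx=b'\}$ be a nonempty affine space defined by some of the rows of $Ax=b$. If no rows are used, then $Y=\mathbb R^n$. Along a direction $d$ we write

$$f(x+td)=f(x)+\beta(x)\,t+\alpha\,t^2,\qquad \beta(x)=(2Hx+c)^Td,\quad \alpha=d^THd. \tag{1}$$

**Claim 1.** *One of the following holds.*

*(i) The function $f$ is convex on $Y$ and attains its minimum over $Y$ at a short point $\hat x$.*

*(ii) There is a short $d$ with $Md=0$ such that either $\alpha<0$, or $\alpha=0$ and $\beta(x)<0$ for all $x\in Y$.*

PROOF. Write the restriction of $f$ to $Y$ in terms of the free variables. Split these variables as $(v,w)$, where $v$ is a maximal set whose principal submatrix $P$ in the quadratic part is positive definite. Either group may be empty. Then $f=v^TPv+2v^Tp(w)+q(w)$, with $p$ affine and $q$ of degree at most two. Substituting $z=v+P^{-1}p(w)$ completes the square:

$$f=z^TPz+r(w),\qquad r(w)=q(w)-p(w)^TP^{-1}p(w).$$

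In these coordinates the points of $Y$ are $x=\hat x+Sz+Tw$, with $z$ and $w$ arbitrary. We have inverted only two matrices, so $\hat x$, $S$ and $T$ are short. No square $w_i^2$ has a positive coefficient in $r$, since otherwise the quadratic part would be positive definite in $(v,w_i)$, contrary to maximality.

If $r$ is constant, then (i) holds. Otherwise we choose a vector $e$ as follows, where $e_i$ denotes a unit coordinate vector.

- If $r$ contains a square $w_i^2$, its quadratic part is negative at $e=e_i$.
- If $r$ contains no square but contains a product $w_iw_j$, its quadratic part is negative at one of $e=e_i\pm e_j$.
- If $r$ is affine and contains $w_i$, it has constant negative slope along one of $e=\pm e_i$.

Put $d=Te$. Then $d$ is short, $Md=0$, and $f(x+td)-f(x)=r(w+te)-r(w)$ for every $x\in Y$. Comparing with (1) gives (ii). ∎

In case (i), if any point of $Y$ has $f\le K$, then $\hat x$ does. In case (ii), $f(x_0+td)\to-\infty$ as $t\to+\infty$ for every $x_0\in Y$, and we can say how far to go. With $\beta=\beta(x_0)$ and $\delta=|f(x_0)-K|$, set

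$$t=\frac{\delta}{|\beta|}\quad\text{if }\alpha=0,\qquad\qquad t=1+\frac{|\beta|+\delta}{|\alpha|}\quad\text{if }\alpha<0. \tag{2}$$

The first choice gives $\beta t=-\delta$. The second gives $\beta+\alpha t\le-\delta$ and $t\ge1$. Either way,

$$f(x_0+td)\le f(x_0)-\delta\le K.$$

If $x_0$ is short and $K$ is rational, then $x_0+td$ has length polynomial in that of the instance.

## 3 NP membership when the constraints are inequalities

Suppose a witness exists. Choose a witness $x^*$ with as many active constraints as possible, and let $Y$ be the affine space on which these constraints hold with equality. The point $x^*$ may be irrational or very large, since it will not be part of the certificate.

**Claim 2.** *If $y\in Y$ and $f\le K$ on the segment from $x^*$ to $y$, then $y\in\Pi$.*

PROOF. Suppose $y$ violates some constraints. As $y\in Y$, none of these is active at $x^*$, so each becomes an equality at one interior point of the segment. Of these finitely many points, take the one nearest $x^*$. It is feasible and has $f\le K$, so it is a witness. It has all the active constraints of $x^*$ and at least one more, a contradiction. ∎

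When $f=0$ and $K=0$, Claim 2 says that $Y\subseteq\Pi$. Since $Y$ has a short point, this proves the classical fact that a solvable system of linear inequalities with short coefficients has a short solution. Returning to general $f$ and $K$, we apply this fact to the polyhedron $\Pi\cap Y$, which contains $x^*$, and fix a short point $x_0\in\Pi\cap Y$.

Now apply Claim 1 to $Y$.

*In case (i), the short point $\hat x$ is a witness.* Indeed, $f(\hat x)\le f(x^*)\le K$. By convexity $f\le K$ on the segment from $x^*$ to $\hat x$, so $\hat x\in\Pi$ by Claim 2.

*In case (ii), $f$ tends to $-\infty$ along a feasible ray with short origin and direction.* We may assume $\beta(x^*)\le0$. This is automatic if $\alpha=0$, and if $\alpha<0$ we are free to replace $d$ by $-d$. By (1), $f(x^*+td)\le K$ for all $t\ge0$. Claim 2 then gives $A(x^*+td)\ge b$ for all $t\ge0$, which forces $Ad\ge0$. Hence $x_0+td\in\Pi$ for all $t\ge0$. Since $x_0\in Y$, the objective tends to $-\infty$ on this ray.

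**Theorem 1** (Sahni, Vavasis). *Every yes-instance of QPL has a rational witness of length polynomial in the length of the instance, and QPL is* **NP***-complete.*

PROOF. In case (i) take $\hat x$. In case (ii) take $x_0+td$, with $t$ given by (2). A rational witness is checked in polynomial time by substituting it into the inequalities, so QPL is in **NP**. Hardness was shown in Section 1. ∎

The same two cases give Vavasis's second theorem, which is the existence theorem of Frank and Wolfe [1956]. We obtain it in the sharper form with a ray, due to Eaves [1971], and with bounds on lengths.

**Theorem 2.** *Let $H,c,A,b$ be real and let $\Pi$ be nonempty. Then either $f$ attains its minimum over $\Pi$, or $f$ tends to $-\infty$ along a ray in $\Pi$. For rational data, the minimizer, or the origin and direction of the ray, can be taken short.*

PROOF. First let the data be rational. The two cases above did not use the rationality of $K$, so for each $x\in\Pi$ we may run the argument with $K=f(x)$. If case (ii) ever occurs, we have the ray.

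Otherwise each $x\in\Pi$ yields a short $\hat x\in\Pi$ with $f(\hat x)\le f(x)$. The value $f(\hat x)$ is the minimum of $f$ over one of at most $2^m$ spaces $Y$, so only finitely many values arise. A point $\hat x$ with the least of these values minimizes $f$ over $\Pi$.

For real data the entire argument holds with the word "short" deleted. ∎

## References

S. Basu, R. Pollack and M.-F. Roy [2006], *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin.

A. Del Pia, S. S. Dey and M. Molinaro [2017], Mixed-integer quadratic programming is in NP, *Math. Programming* 162:225–240.

B. C. Eaves [1971], On quadratic programming, *Management Science* 17:698–711.

J. Edmonds [1967], Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards Ser. B* 71:241–245.

J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani [2023], The complexity of computing KKT solutions of quadratic programs, arXiv:2311.13738.

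M. Frank and P. Wolfe [1956], An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3:95–110.

R. M. Karp [1972], Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, New York, 85–103.

J. H. Lee, X. Li and T.-S. Pham [2026], An extension of the Frank–Wolfe theorem, arXiv:2612.08692.

D. O. Plutenko [2026], Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions, arXiv:2601.17969.

S. Sahni [1974], Computationally related problems, *SIAM J. Comput.* 3:262–279.

A. Schrijver [1986], *Theory of Linear and Integer Programming*, Wiley, Chichester.

S. A. Vavasis [1990], Quadratic programming is in NP, *Inform. Process. Lett.* 36:73–77. Also Technical Report 90-1099, Department of Computer Science, Cornell University.
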